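# On the Distributional Robustness of Model Predictive Control: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keehan, Philpott, and Anderson (2025) show that, when its Bellman operator preserves concavity, model predictive control (MPC) solves the functional equation of a mean-constrained distributionally robust problem. We prove this theorem in full with two inequalities. The proof uses no fixed-point theorem, completeness argument, or robust Bellman operator, and it does not need the closedness hypothesis of the original statement. The only result it cites is Jensen's inequality, which is itself a special case of the theorem. The accompanying performance guarantee then follows from a telescoping sum.

**Key words:** Model predictive control, distributionally robust optimization, stochastic dynamic programming.

## 1. Introduction

A common way to make a multistage stochastic optimization problem tractable is to plan as if all future noise will equal its mean. This is the simplest form of *model predictive control* (MPC). It has long been known that substituting the mean gives a bound through Jensen's inequality (Madansky 1960), and the study of worst cases over distributions with given moments is also classical (Scarf 1958, Žáčková 1966).

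Keehan et al. (2025) connect these ideas in discounted infinite-horizon control. Their main result, Theorem 1, says that the MPC value function also solves a distributionally robust functional equation, provided that the MPC Bellman operator leaves invariant a closed set $\mathcal F$ of functions concave in the noise. They introduce a robust Bellman operator, show that it agrees with the MPC operator on $\mathcal F$, and deduce that it is a contraction there. They then apply Banach's theorem on the complete space $\mathcal F$ and identify the two fixed points. Passing structure to a value function through a closed invariant set is the standard technique (Stokey et al. 1989, Smith and McCardle 2002). This paper asks:

> *How much of this machinery does the theorem need?*

It is enough to track one number, the distance $d$ from the MPC value function to $\mathcal F$. Invariance gives $d\le\beta d$, where $\beta<1$ is the discount factor, so $d=0$. Jensen's inequality shows that the worst-case expected cost-to-go exceeds the MPC cost-to-go by at most $2d$. These two inequalities are the whole proof.

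The ingredients have precedents. The contraction estimate is standard (Blackwell 1965). Showing that an infimum vanishes by bounding it by a fraction of itself is a device from proofs of the contraction principle, where it is applied to the distance between a point and its image (Joseph and Kwack 1999; see also Boyd and Wong 1968). The contribution here is the resulting proof of the theorem of Keehan et al.

Section 2 sets up the control problem. Section 3 states the theorem and its optimistic counterpart, and Section 4 derives the performance guarantees. Section 5 compares the argument with earlier ones. The proofs are in the appendices, with the main one in Appendix B.

## 2. Stochastic Optimal Control

States lie in $\mathcal X\subset\mathbb R^n$ and noise outcomes lie in $\Xi\subset\mathbb R^m$. Random noise vectors are written in bold, $\delta_\xi$ is the point mass at $\xi$, and $\|\cdot\|$ is the sup norm.

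A *policy* $\pi=(y^1,y^2,\ldots)$ moves the state according to $x^{t+1}=y^t(x^t,\boldsymbol\xi^t)\in\mathcal Y(x^t,\boldsymbol\xi^t)$. So that costs are defined, each state must be a measurable function of the preceding noise. Given $x^1\in\mathcal X$, $\beta\in(0,1)$, and a joint distribution $\mathbf Q$ for the noise, the cost of $\pi$ is

$$
J(\pi,\mathbf Q):=\mathbb E_{\mathbf Q}\Bigl[\sum_{t=1}^\infty\beta^{t-1}\varphi(x^t,x^{t+1},\boldsymbol\xi^t)\Bigr].
$$

The true problem is to minimize $J(\pi,\mathbb P^\infty)$. We adopt the standing conditions of Keehan et al. (2025).

**Assumption 1.**

1. The sets $\mathcal X$ and $\Xi$ are closed and convex, and $\mathcal Y:\mathcal X\times\Xi\rightrightarrows\mathcal X$ is continuous with nonempty compact values.
2. The true noise vectors are independent with common distribution $\mathbb P$.
3. The stage cost $\varphi:\mathcal X\times\mathcal X\times\Xi\to\mathbb R$ is continuous and bounded.

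### 2.1. Model Predictive Control

Fix a forecast $\mu\in\Xi$. Sample-based MPC takes $\mu$ to be the sample average $\mu_N$, but nothing below depends on that choice. For bounded $f:\mathcal X\times\Xi\to\mathbb R$, define the *MPC Bellman operator* by

$$
(Bf)(x,\xi):=\inf_{y\in\mathcal Y(x,\xi)}\bigl\{\varphi(x,y,\xi)+\beta f(y,\mu)\bigr\}.
$$

The *MPC functional equation* is $v=Bv$, that is,

$$
v(x,\xi)=\inf_{y\in\mathcal Y(x,\xi)}\bigl\{\varphi(x,y,\xi)+\beta v(y,\mu)\bigr\}\qquad\forall(x,\xi)\in\mathcal X\times\Xi. \tag{1}
$$

Changing a function by at most a constant changes its infimum by at most that constant. Hence, for bounded $f$ and $g$,

$$
\|Bf-Bg\|\le\beta\|f-g\|. \tag{2}
$$

The main theorem refers to *the* solution of (1), so its statement presupposes the following textbook fact. We include a proof to show that no fixed-point theorem is concealed in it.

**Lemma 1.** *Under Assumption 1, equation (1) has exactly one bounded solution $v_{\mathrm M}$.*

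In particular, $v_{\mathrm M}$ is the bounded continuous solution considered by Keehan et al.

## 3. Connections With Distributionally Ambiguous Optimization

Let $\mathcal P$ be a set of probability distributions on $\Xi$. The functional equation of *distributionally robust optimization* (DRO) is

$$
v(x,\xi)=\inf_{y\in\mathcal Y(x,\xi)}\Bigl\{\varphi(x,y,\xi)+\beta\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[v(y,\boldsymbol\xi)]\Bigr\}\qquad\forall(x,\xi)\in\mathcal X\times\Xi. \tag{3}
$$

Replacing the supremum by an infimum gives the functional equation of *distributionally optimistic optimization* (DOO).

**Definition 1.** Call $B$ *concavity preserving* if $B(\mathcal F)\subset\mathcal F$ for some nonempty set $\mathcal F$ of bounded continuous functions on $\mathcal X\times\Xi$, each concave in $\xi$ for every $x$. Define *convexity preserving* in the same way.

Keehan et al. also require $\mathcal F$ to be closed, which we do not use. They leave nonemptiness implicit, and Example 1 shows that it is needed.

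**Theorem 1** (Keehan et al. 2025, Theorem 1). *Under Assumption 1, let $\mathcal P$ contain $\delta_\mu$ and consist of distributions with mean $\mu$. If $B$ is concavity preserving, then the solution $v_{\mathrm M}$ of the MPC equation (1) also solves the DRO equation (3).*

**Corollary 1** (Keehan et al. 2025, Corollary 1). *If $B$ is instead convexity preserving, then $v_{\mathrm M}$ solves the DOO equation.*

The proof cites Jensen's inequality in the following form (see, e.g., Dudley 2002, Section 10.2): if $g:\Xi\to\mathbb R$ is bounded, continuous, and concave, and $\mathbb Q$ is a distribution on $\Xi$ with mean $\mu$, then $\mathbb E_{\mathbb Q}[g(\boldsymbol\xi)]\le g(\mu)$. Every proof of Theorem 1 must use or reprove this inequality, as the next example shows.

**Example 1.** Let $\mathcal X=\{0\}$ and $\varphi(0,0,\xi)=g(\xi)$, with $g$ bounded and continuous. Then $v_{\mathrm M}(0,\xi)=g(\xi)+\beta g(\mu)/(1-\beta)$, and this solves (3) exactly when

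$$
\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[g(\boldsymbol\xi)]=g(\mu).
$$

For concave $g$ the set $\mathcal F=\{v_{\mathrm M}\}$ satisfies Definition 1, so Theorem 1 with $\mathcal P=\{\delta_\mu,\mathbb Q\}$ is Jensen's inequality. For $g(\xi)=\xi^2$ on $[-1,1]$, $\mu=0$, and $\mathbb Q=\frac12(\delta_{-1}+\delta_1)$, the equality fails. Thus the empty set, although closed and invariant, must be excluded from Definition 1. ∎

## 4. Out-of-Sample Performance

This section uses two standard facts that Theorem 1 does not need. Under Assumption 1, $v_{\mathrm M}$ is continuous, and the infimum in (1) is attained by a Borel function $y_{\mathrm M}(x,\xi)$ (Stokey et al. 1989, Chapters 7 and 9). An *MPC policy* $\pi_{\mathrm M}$ is any policy that attains this infimum at every stage.

Let $\mathcal P^\infty$ be the set of products $\mathbb Q^1\times\mathbb Q^2\times\cdots$ with all factors in $\mathcal P$. Keehan et al. pass from (3) to policy costs using the theory of rectangular ambiguity sets (Iyengar 2005, Shapiro 2016). The usual telescoping argument of dynamic programming suffices instead.

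**Theorem 2.** *Under the hypotheses of Theorem 1, every policy $\pi$ and every $\mathbf Q\in\mathcal P^\infty$ satisfy*

$$
J(\pi_{\mathrm M},\mathbf Q)\le v_{\mathrm M}(x^1,\mu)\le J(\pi,\delta_\mu^\infty).
$$

Thus $\pi_{\mathrm M}$ minimizes the worst-case cost over $\mathcal P^\infty$, and the minimum is $v_{\mathrm M}(x^1,\mu)$. When $\mu$ is the true mean, the choice $\mathcal P=\{\mathbb P,\delta_\mu\}$ gives $J(\pi_{\mathrm M},\mathbb P^\infty)\le v_{\mathrm M}(x^1,\mu)$, which is Theorem 2 of Keehan et al. The same choice in the next result gives their Corollary 2.

**Corollary 2.** *Under the hypotheses of Corollary 1, $J(\pi,\mathbf Q)\ge v_{\mathrm M}(x^1,\mu)$ for every policy $\pi$ and every $\mathbf Q\in\mathcal P^\infty$.*

Because the proof works with a distance, it also applies when $\mathcal F$ is only approximately invariant. The quantity $\varepsilon$ below is a sup-norm version of the inherent Bellman error of Munos and Szepesvári (2008).

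**Proposition 1.** *In the hypotheses of Theorem 1, replace $B(\mathcal F)\subset\mathcal F$ by the condition that $\inf_{g\in\mathcal F}\|Bf-g\|\le\varepsilon$ for all $f\in\mathcal F$. Then*

$$
J(\pi_{\mathrm M},\mathbf Q)\le v_{\mathrm M}(x^1,\mu)+\frac{2\varepsilon}{(1-\beta)^2}\qquad\forall\,\mathbf Q\in\mathcal P^\infty.
$$

## 5. Discussion

The published proof constructs a solution of (3) and then identifies it with $v_{\mathrm M}$. The proof here substitutes $v_{\mathrm M}$ into (3). This removes the robust operator, its contraction property, the completeness of $\mathcal F$, Banach's theorem, and the identification step.

The shortest earlier route that we know can be assembled from a remark in Section 3 of Keehan et al. (2025). One cites Stokey et al. (1989, Theorem 3.2, Corollary 1) to get $v_{\mathrm M}\in\mathcal F$ and then applies Jensen's inequality. That corollary is proved by iterating the operator from a point of $\mathcal F$, invoking the convergence statement of Banach's theorem, and using closedness. The single line (4) below takes the place of the corollary and its proof. This second saving is modest, since that route is already short and also rests on (2) and Jensen's inequality.

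Even with Lemma 1 counted, the proof of Theorem 1 needs neither the maximum theorem nor the completeness of a function space. It never uses the continuity of $\varphi$, the continuity or compact values of $\mathcal Y$, or the closedness or convexity of $\mathcal X$.

## Appendix A. Proof of Lemma 1

**Lemma 1.** *Under Assumption 1, equation (1) has exactly one bounded solution $v_{\mathrm M}$.*

*Proof.* We use the familiar construction by value iteration from above. Put $K:=\|\varphi\|/(1-\beta)$, $g_0:\equiv K$, and $g_{k+1}:=Bg_k$. Since $\|\varphi\|+\beta K=K$, induction gives $\|g_k\|\le K$, so $v:=\inf_{k\ge0}g_k$ is bounded. Exchanging the infima over $y$ and $k$ gives $Bv=\inf_{k\ge0}g_{k+1}$, which equals $v$ because $g_1\le g_0$. Any bounded solution $u$ satisfies $\|u-v\|\le\beta\|u-v\|$ by (2), so $u=v$. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

**Theorem 1.** *Under Assumption 1, let $\mathcal P$ contain $\delta_\mu$ and consist of distributions with mean $\mu$. If $B$ is concavity preserving, then the solution $v_{\mathrm M}$ of the MPC equation (1) also solves the DRO equation (3).*

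*Proof.* Let $d:=\inf_{f\in\mathcal F}\|f-v_{\mathrm M}\|<\infty$. Since $B(\mathcal F)\subset\mathcal F$ and $Bv_{\mathrm M}=v_{\mathrm M}$, (2) gives

$$
d\le\inf_{f\in\mathcal F}\|Bf-Bv_{\mathrm M}\|\le\beta d. \tag{4}
$$

Hence $d=0$. In particular, $v_{\mathrm M}$ is a uniform limit of continuous functions, so its expectations exist.

Fix $y\in\mathcal X$ and $\mathbb Q\in\mathcal P$. By Jensen's inequality, $\mathbb E_{\mathbb Q}[f(y,\boldsymbol\xi)]-f(y,\mu)\le0$ for every $f\in\mathcal F$. Replacing $f$ by $v_{\mathrm M}$ changes this difference by at most $2\|f-v_{\mathrm M}\|$, so

$$
\mathbb E_{\mathbb Q}[v_{\mathrm M}(y,\boldsymbol\xi)]-v_{\mathrm M}(y,\mu)\le2d. \tag{5}
$$

As $d=0$ and $\delta_\mu\in\mathcal P$, we get $\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[v_{\mathrm M}(y,\boldsymbol\xi)]=v_{\mathrm M}(y,\mu)$. Substituting this into (1) gives (3). ∎

The solution is also unique. If $u$ is bounded, measurable in $\xi$, and solves (3), then subtracting the two instances of (3) gives $\|u-v_{\mathrm M}\|\le\beta\|u-v_{\mathrm M}\|$.

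**Corollary 1.** *If $B$ is instead convexity preserving, then $v_{\mathrm M}$ solves the DOO equation.*

*Proof.* Inequality (4) is unchanged, so $d=0$. Jensen's inequality for $-f$ shows that the left side of (5) is at least $-2d=0$, and it equals zero at $\delta_\mu$. Thus $\inf_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[v_{\mathrm M}(y,\boldsymbol\xi)]=v_{\mathrm M}(y,\mu)$, which we substitute into (1). ∎

## Appendix C. Proof of Theorem 2, Corollary 2, and Proposition 1

By (1), along every trajectory of every policy,

$$
\varphi(x^t,x^{t+1},\boldsymbol\xi^t)\ge v_{\mathrm M}(x^t,\boldsymbol\xi^t)-\beta v_{\mathrm M}(x^{t+1},\mu),
$$

with equality for $\pi_{\mathrm M}$. Multiply by $\beta^{t-1}$, sum over $t$, and take expectations. All the functions are bounded, so the series converge absolutely and can be regrouped to give

$$
J(\pi,\mathbf Q)\ge v_{\mathrm M}(x^1,\mu)+\sum_{t=1}^\infty\beta^{t-1}\Delta_t,
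\qquad
\Delta_t:=\mathbb E_{\mathbf Q}\bigl[v_{\mathrm M}(x^t,\boldsymbol\xi^t)-v_{\mathrm M}(x^t,\mu)\bigr], \tag{6}
$$

again with equality for $\pi_{\mathrm M}$. Under $\mathbf Q\in\mathcal P^\infty$, the state $x^t$ is independent of $\boldsymbol\xi^t$. Therefore $\Delta_t$ is the left side of (5) with $\mathbb Q=\mathbb Q^t$, averaged over $y=x^t$.

*Proof of Theorem 2.* By (5) with $d=0$, every $\Delta_t\le0$, so the equality case of (6) gives the first inequality. Under $\delta_\mu^\infty$ every $\Delta_t=0$, so (6) gives the second. ∎

*Proof of Corollary 2.* The proof of Corollary 1 shows that every $\Delta_t\ge0$. Apply (6). ∎

*Proof of Proposition 1.* Define $d$ as before. For $f,g\in\mathcal F$, (2) gives

$$
d\le\|g-v_{\mathrm M}\|\le\|g-Bf\|+\beta\|f-v_{\mathrm M}\|.
$$

Taking the infimum over $g$ and then over $f$ yields $d\le\varepsilon+\beta d$. The derivation of (5) still applies, since $v_{\mathrm M}$ is continuous under Assumption 1. Hence $\Delta_t\le2d\le2\varepsilon/(1-\beta)$, and the equality case of (6) gives the bound. ∎
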